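\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumption}{Assumption}
\newtheorem*{notation}{Notation}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Optimal multistep estimators for partially specified stochastic differential equations sampled at a fixed step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate a linear drift parameter in one equation of a stationary mixing system whose other equations, and whose square integrable L\'evy or martingale noise, are unknown. The system is sampled with step $h$ over a time $T\to\infty$. We assume that the correlation between the regressor and the future drift is bounded and holomorphic in a sector of half-angle $\pi/2-\phi$, and that the regressor has a completely monotone autocovariance with mean decay rate at most $\gamma$. In this class the parameter is identifiable if and only if $\gamma h\tan\phi<2\pi$. In that case the minimax rate at a fixed step is $T^{-\kappa+o(1)}$, where $2\kappa$ is the harmonic measure of the base of an explicit triangle. For $\phi=0$ we get $\kappa=\frac2\pi\arctan e^{-\gamma h/4}$. Explicit linear multistep estimators with $O(\log T)$ steps attain this exponent. When $h\log T$ has a finite limit, we also obtain the exact minimax constant.
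\end{abstract}

\section{Introduction}

The subject of this paper is the scalar equation
\begin{equation}\label{eq:model}
 dY_t=b_t\,dt+dM_t,\qquad b_t=V_t+\theta\cdot Z_t,\qquad \theta\in\mathbb R^p,\ |\theta|\le1,
\end{equation}
where $(Z,V)$ is a stationary process in $\mathbb R^{p+1}$ and $M$ is a martingale, for example a centered L\'evy process. Typically $Y$ is one coordinate of a larger system $X$, the known part of its drift is $V=b_0(X)$, and the regressor is $Z=b_1(X)$. No model is given for the rest of $X$, part of which may be hidden. The data are the values of $(Y,Z,V)$ at $t_k=kh$, $k=0,\dots,n$, and $T=nh\to\infty$. Neither the step nor the noise has to be small.

Kobayashi and Shimizu \cite{KS} replaced the Euler step in the least squares contrast by an Adams formula whose order may grow. Their limit distribution is for noise of size $\varepsilon\to0$ on $[0,1]$. Like that of the Euler estimator in Long \textit{et al.}\ \cite{LSS}, it requires $n\varepsilon\to\infty$, although their simulations show gains even at $\varepsilon=1$. A multistep formula evaluates the drift only at the data, so it remains available when the rest of the system is unknown. We ask how much such formulas can recover from a long discrete record, and whether any other method can recover more.

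For completely specified ergodic models, the step condition has been relaxed to $nh^k\to0$ for any $k$ (Kessler \cite{Ke}, Amorino and Gloter \cite{AG}, Uchida \textit{et al.}\ \cite{UYY}). At a fixed step, aliasing is a classical obstacle (Phillips \cite{Ph}, Hansen and Sargent \cite{HS}), and rates are known for fully observed reversible diffusions (Gobet \textit{et al.}\ \cite{GHR}, Nickl \cite{Ni}). Multistep recovery of deterministic dynamics is analyzed by Keller and Du \cite{KD}. The closest works are Wanner and Mezi\'c \cite{WM}, who test formulas of fixed order against the regressor at the start of the stencil, and Ruzayqat \textit{et al.}\ \cite{RBD}, who combine a weak form with lagged instruments under $Th^2\to0$. We take the lagged instrument from these two papers. Both need $h\to0$ for consistency.

Before defining the estimator we introduce a conformal map. Fix $\phi\in[0,\pi/2)$ and put
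\[
 \Diamond:=\{u+iy:\ |y|+|u|\tan\phi<2\pi\},\qquad \triangle:=\Diamond\cap\{u>0\}.
\]
Measure time in steps, and suppose that the modes $e^{-\zeta t}$ of the system satisfy $|\arg\zeta|\le\phi$. The grid cannot tell $\zeta$ from $\zeta\pm2\pi i$, and the triangle $\triangle$ is the region between these two translates of the sector. For $\phi=0$ it is a half-strip. By the Schwarz--Christoffel formula, the relation
\begin{equation}\label{eq:omega}
 z=\frac{2\pi^2}{\mathrm B(\frac12-\frac\phi\pi,\frac12)}\int_0^{\omega(z)}\Big(\cos\frac{\pi s}2\Big)^{2\phi/\pi-1}ds,
\end{equation}
where $\mathrm B$ is the beta function, defines a conformal map $\omega$ of $\Diamond$ onto $\{|\Rea s|<1\}$. In $\triangle$, the function $1-\Rea\omega$ is the harmonic measure of the base $[-2\pi i,2\pi i]$. Formula \eqref{eq:omega} shows that $\omega$ is increasing and concave on $[0,2\pi\cot\phi)$. We put $\omega=1$ on the rest of the positive axis. The formula also gives $\Ima\omega'\le0$ in the upper half of $\triangle$, so that
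\begin{equation}\label{eq:axis}
 \Rea\omega(u+iy)\ge\omega(u)\qquad(u+iy\in\triangle).
\end{equation}
For $\phi=0$ we have $\omega(z)=1-\frac4\pi\arctan e^{-z/4}$.

Let $\chi(z):=\int_0^1e^{-zs}ds$, which vanishes at $\pm2\pi i$, and fix $\eta\in(0,1/4)$. Choose discs $U_\pm$ centered at $\pm2\pi i$, of equal radius less than one, in which $|\chi|^\eta\le e^{-2}$. Choose $z_+\in U_+\cap\Diamond$ with $\Rea z_+<0$, and put $z_-:=\overline{z_+}$. For $K\ge1$ set $m:=\lceil\eta K\rceil$ and
\begin{equation}\label{eq:weights}
 H:=e^{-K\omega}\chi^m,\qquad a(t):=\frac1{2\pi i}\int_{z_-}^{z_+}H(z)e^{zt}dz,\qquad \beta(t):=\int_{t-1}^ta(s)\,ds.
\end{equation}
Our multistep formula has the real weights $a_\nu=a(\nu)$ and $\beta_\nu=\beta(\nu)$ for $1\le\nu\le\ell:=\lceil NK\rceil$, where $N$ is a large constant depending on $\eta$ and $\phi$. We take
\[
 K=\tfrac12(1+2\eta)\log T
\]
and define
\begin{equation}\label{eq:est}
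\begin{aligned}
 \Gamma_n&:=\frac1n\sum_{k=0}^{n-\ell-1}Z_{t_k}\sum_{\nu=1}^\ell\beta_\nu Z_{t_{k+\nu}}^\top,\\
 \hat\theta_n&:=\Gamma_n^{-1}\frac1T\sum_{k=0}^{n-\ell-1}Z_{t_k}\sum_{\nu=1}^\ell\big(a_\nu\Delta_{k+\nu}Y-h\beta_\nu V_{t_{k+\nu}}\big).
\end{aligned}
\end{equation}
Here $\Delta_jY:=Y_{t_{j+1}}-Y_{t_j}$, and $\hat\theta_n:=0$ if $\Gamma_n$ is singular. The weights depend only on $T$, $\phi$ and $\eta$.

Under the assumptions below and for $\gamma h\tan\phi<2\pi$, we prove that the minimax error at a fixed step is $T^{-\{1-\omega(\gamma h)\}/2+o(1)}$, and that \eqref{eq:est} attains this exponent as $\eta\downarrow0$. The main step is Lemma \ref{lem:barrier}, a barrier valid for all linear multistep formulas: high accuracy on all admissible modes forces a formula to damp the signal. By duality, this barrier becomes a lower bound for all estimators. The duality is in the spirit of Donoho \cite{Do}, and the factor $e^{-K\omega}$ is a quenching function in the sense of Carleman \cite{Ai}. Related power laws for analytic continuation appear in \cite{DT,BG}.

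\begin{notation}
We use the following symbols.
\begin{itemize}
\item $\mathcal S:=\{t\in\mathbb C\setminus\{0\}:|\arg t|<\pi/2-\phi\}$.
\item $G(x):=e^{-K\omega(x)}\chi(x)^{m+1}$ for $x\ge0$. This function is decreasing and log-convex.
\item $\epsilon_K:=e^{-(1-\eta)K}$.
\item $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the Frobenius and operator norms, $\preceq$ is the Loewner order, and $\|\Phi\|$ is the total variation of a measure $\Phi$.
\item $C$ and $c$ are positive constants that do not depend on $K$, $n$, $h$ or the particular model.
\end{itemize}
\end{notation}

\begin{assumption}
Fix $\gamma>0$ and a constant $C_0$ that is sufficiently large in terms of $p$ and $\gamma$. Let $\mathcal P$ be the class of models \eqref{eq:model} with the following properties.
\begin{enumerate}[label={\rm(A\arabic*)}]
\item $M$ is a square integrable martingale with $d\langle M\rangle_t\le dt$.
\item $(Z,V)$ is progressively measurable and strictly stationary, with $E|Z_0|^8+E|V_0|^8\le C_0$. Its strong mixing coefficient satisfies $\int_0^\infty\alpha(t)^{1/3}dt\le C_0$.
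\item The function $t\mapsto E[Z_0b_t]$ extends holomorphically to $\mathcal S$, with modulus at most $C_0$.
\item $E[Z_0Z_t^\top]=\int_{[0,\infty)}e^{-\zeta t}F(d\zeta)$ for a positive semidefinite matrix measure $F$ with total mass $I_p$ and $\int\zeta F(d\zeta)\preceq\gamma I_p$. Moreover $E|V_t-V_0|^2\le C_0t$.
\end{enumerate}
\end{assumption}

The mass $I_p$ is only a normalization. Examples are given in Section \ref{sec:ex}, and alternatives to (A4) in Theorem \ref{thm:fixed}.

\section{Convergence}

\subsection{Inequalities for multistep formulas}

\begin{lemma}\label{lem:weights}
If $N$ is large enough, the weights \eqref{eq:weights} have the following properties. All sums run over $1\le\nu\le\ell$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $f$ is holomorphic in $\mathcal S$ and $|f|\le1$, then
\[
 \Big|\sum a_\nu\int_\nu^{\nu+1}f(s)\,ds-\sum\beta_\nu f(\nu)\Big|\le C\epsilon_K.
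\]
\item $|\sum a_\nu-1|+\sup_{x\ge0}|\sum\beta_\nu e^{-\nu x}-G(x)|\le C\epsilon_K$.
\item With $\mu:=m/2+K\omega'(0)$, we have
$|a_\nu|+|\beta_\nu|\le CK^{-1/2}\{1+(\nu-\mu)^2/K\}^{-1}$.
\item $|\beta_\nu|\le Ce^{\nu x}(G(x)+\epsilon_K)$ for $0<x<2\pi\cot\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\beta$ is given by the same integral as $a$, with $\chi H$ in place of $H$. We use two paths from $z_-$ to $z_+$. The straight segment gives
\begin{equation}\label{eq:segment}
 |a(t)|+|\beta(t)|\le C^K\exp\{-c\Rea t+(2\pi-c)|\Ima t|\}\qquad(\Rea t\ge0).
\end{equation}
The level curve $\{\Rea\omega=1-\eta\}$ runs from $-2\pi i$ to $2\pi i$. Let $\mathcal C$ go from $z_-$ to this curve inside $U_-\cap\Diamond$, follow the curve, and reach $z_+$ inside $U_+\cap\Diamond$. We have $|H|\le e^{-K}$ in $U_\pm\cap\Diamond$, and $|\chi|\le1$ in the right half-plane. Hence $|H|\le\epsilon_K$ on $\mathcal C$. In particular, $a$ and $\beta$ are $O(\epsilon_K)$ on $[-1,1]$.

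(i) Put $\psi=\pi/2-\phi$. For $z=u+iy$ in the compact set $\mathcal C\subset\Diamond$,
\[
 \Rea\{(z\pm2\pi i)e^{\pm i\psi}\}=-(2\pi\pm y-u\tan\phi)\cos\phi\le-c.
\]
Therefore $|a(t)e^{\pm2\pi it}|\le C\epsilon_Ke^{-cr}$ on the rays $L_\pm$ given by $t=\frac12+re^{\pm i\psi}$, $r\ge0$. These rays lie in $\mathcal S$ and stay away from the integers. The residue theorem, justified at infinity by \eqref{eq:segment}, gives the Abel--Plana formula
\[
 \sum_{\nu\ge1}a(\nu)f(\nu)-\int_{1/2}^\infty af=\sum_\pm\int_{L_\pm}\frac{a(t)f(t)}{e^{\mp2\pi it}-1}\,dt=O(\epsilon_K).
\]
By \eqref{eq:segment}, the terms with $\nu>\ell$ contribute $O(\epsilon_K)$ if $N$ is large. The same argument applies to $\beta$. Thus
\begin{equation}\label{eq:quad}
 \Big|\sum a_\nu f(\nu)-\int_0^\infty af\Big|+\Big|\sum\beta_\nu f(\nu)-\int_0^\infty\beta f\Big|\le C\epsilon_K.
\end{equation}
Apply the first bound to $\bar f(t)=\int_0^1f(t+s)\,ds$. By Fubini's theorem, $\int_0^\infty a\bar f$ and $\int_0^\infty\beta f$ differ only through the values of $a$ on $[-1,0]$. This proves (i).

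(ii) For $x\ge0$, integration along the segment gives
\[
 \int_0^\infty\beta(t)e^{-xt}dt=\frac1{2\pi i}\int_{z_-}^{z_+}\frac{\chi(z)H(z)}{x-z}\,dz.
\]
Move the path to $\mathcal C$, which meets the real axis at one point $x_*$. If $x$ is close to $x_*$, use the level $1-\eta/2$ instead, so that $x$ stays away from the path. The new integral is $O(\epsilon_K)$. If the pole is crossed, it contributes $G(x)$. If it is not crossed, then $G(x)\le\epsilon_K$. In the same way $\int_0^\infty a=1+O(\epsilon_K)$. Now use \eqref{eq:quad}.

(iii) Let $y_+=\Ima z_+$ and $k(y)=H(iy)e^{i\mu y}$. Moving the path to the imaginary axis gives, for $t\ge-1$,
\[
 a(t)=\frac1{2\pi}\int_{-y_+}^{y_+}k(y)e^{i(t-\mu)y}dy+O(e^{-K}).
\]
On this interval $|k(y)|=|\chi(iy)|^m\le e^{-cKy^2}$. Also $(\log k)'(0)=0$ and $|(\log k)''|\le CK$. Hence $\int|k|\le CK^{-1/2}$ and $\int|k''|\le CK^{1/2}$. At the end points, $k$ and $k'$ are $O(Ke^{-K})$. We use the trivial bound when $|t-\mu|\le\sqrt K$, and integrate by parts twice otherwise. This gives the claimed bound for $a$ on $[0,\ell]$, and averaging gives it for $\beta$.

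(iv) Project the part of $\mathcal C$ in $\{\Rea z>x\}$ horizontally onto the line $\Rea z=x$. On that line $|\chi H|\le G(x)$, by \eqref{eq:axis} and $|\chi(x+iy)|\le\chi(x)$. Integrating along the resulting path proves (iv).
\end{proof}

We next show that the damping factor $e^{-K\omega(x)}$ cannot be improved. For finitely supported real sequences $(a_\nu)_{\nu\ge0}$ and $(\beta_\nu)_{\nu\ge0}$, put
\begin{gather*}
 A(z):=\sum a_\nu e^{-\nu z},\qquad B(z):=\sum\beta_\nu e^{-\nu z},\qquad R:=\chi A-B,\\
 \|a\|_x^2:=\sum_{j,k}a_ja_ke^{-x|j-k|}.
\end{gather*}
Thus $R(\zeta)$ is the error of the formula on the mode $e^{-\zeta t}$.

\begin{lemma}\label{lem:barrier}
Let $0<\lambda<1$ and $0<x_0<2\pi\cot\phi$. There is $\eta\in(0,1)$ such that, with
\[
 J:=\{\zeta:\ |\arg\zeta|\le\phi,\ \eta\le\Rea\zeta\le1/\eta\},
\]
the following holds for all large $K$. For every $x\in[K^{-2},x_0]$ and every such pair of sequences,
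\[
 |A(x)|\le e^{-\lambda K\omega(x)}\max\Big\{\|a\|_x,\ e^{-\eta K}\Big(\sum_{\nu\ge1}\beta_\nu^2\Big)^{1/2},\ e^{(1-\eta)K}\sup_J|R|\Big\}.
\]
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $x_0$ and $\phi$, while $C_\eta$ may also depend on the small number $\eta$. We may assume that the maximum equals one.

The quantity $\|a\|_x^2$ is the average of $|A(iy)|^2$ against the Poisson kernel of the unit disc at $e^{-x}$. This kernel is at least $\tanh(x/2)$, so $\sum a_\nu^2\le CK^2$. Evaluating $R$ at $1\in J$ bounds $\beta_0$. It follows that $|A|+|B|\le C_\eta e^{\eta K}$ for $\Rea z\ge\eta/2$.

\emph{Step 1: a bound away from the origin.}
The functions $(1-e^{-z})A(z)$ and $B(z)$ have period $2\pi i$. Hence
\[
 P_\pm(z):=B(z)\pm\frac{zR(z)}{2\pi i}=\pm\frac{(z\mp2\pi i)R(z\mp2\pi i)}{2\pi i}.
\]
Let $\Pi=\triangle\cap\{\eta<\Rea z<1/\eta\}$, and let $\Pi_\pm$ be its upper and lower halves. By the second expression, $P_+$ is at most $C_\eta e^{-(1-\eta)K}$ in modulus on the top side of $\Pi$, and so is $P_-$ on the bottom side. By the first expression, the same bound holds for $P_+-P_-$ on the real points of $\Pi$.

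Put $s=1-\eta\tan\phi/(2\pi)$, so that $(z-\eta)/s\in\triangle$ for $z\in\Pi$, and let
\[
 \Xi(z):=\exp\{K\omega((z-\eta)/s)-\eta Kz\}.
\]
Then $|\Xi|\le e^K$ in $\Pi$, and $|\Xi|\le1$ on the vertical sides of $\Pi$. For $u\in[2\eta,x_0]$ and $w=u+ie^{-2K}$, Cauchy's formula gives
\[
 P_+(w)\Xi(w)=\frac1{2\pi i}\sum_\pm\int_{\partial\Pi_\pm}\frac{P_\pm(z)\Xi(z)}{z-w}\,dz.
\]
On the real segment the two integrals combine into one involving $P_+-P_-$, and there $\int|dz|/|z-w|\le C_\eta K$. The right-hand side is therefore at most $C_\eta Ke^{\eta K}$ in modulus. For large $K$ we also have
\[
 |\Xi(w)|\ge e^{K\omega(u)-C\eta K},\qquad |P_+(w)-P_+(u)|\le e^{-K}.
\]
Since $R(u)$ is small, this bounds $B(u)$ and then $A(u)=(B(u)+R(u))/\chi(u)$. For large $K$ we obtain
\begin{equation}\label{eq:step1}
 |A(u)|\le e^{-K\omega(u)+C\eta K}\qquad(2\eta\le u\le x_0).
\end{equation}

\emph{Step 2: propagation to the origin.}
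By the Fej\'er--Riesz theorem there is a polynomial $A_*$ in $e^{-z}$, without zeros in $\Rea z\ge0$, such that $|A_*|^2=|A|^2+e^{-2\eta K}$ on the imaginary axis. The maximum principle gives $|A_*|\ge\max(|A|,e^{-\eta K})$ in the right half-plane. Subharmonicity gives $|A_*(x)|^2\le1+e^{-2\eta K}$. The function
\[
 f:=K^{-1}\log|A/A_*|+\Rea\omega
\]
is subharmonic in $\triangle$ and satisfies $f\le\Rea\omega$. Thus $f\le1$ everywhere and $f\le0$ on the base. Moreover $f\le C\eta$ on $[0,x_0]$, by \eqref{eq:step1} on $[2\eta,x_0]$ and by $f\le\omega$ on $[0,2\eta]$.

Seen from $z$, the arc of a half-disc of radius $r$ centered at $0$ has harmonic measure at most $C|z|/r$. For a quarter-disc the bound is $C|z|^2/r^2$. Using the two quarter-discs of radius $\min(x_0,\cos\phi)$, we get $f(z)\le C\eta+C|z|^2$ in them. Using next the half-disc of radius $\sqrt\eta$, we get $f(u)\le C\sqrt\eta\,u$ for $0\le u\le\sqrt\eta$. This inequality also holds for $\sqrt\eta\le u\le x_0$, because $f\le C\eta$ there. Consequently
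\[
 \log|A(x)|\le-K\omega(x)+C\sqrt\eta\,Kx+e^{-2\eta K}.
\]
By concavity $x\le C\omega(x)$, and $Kx\ge1/K$. The claim follows by taking $\eta$ small and then $K$ large.
\end{proof}

The dual form of the barrier is a superposition of admissible modes that almost vanishes on the grid, while its integrals over the grid intervals imitate those of $e^{-xt}$.

\begin{lemma}\label{lem:dual}
In the setting of Lemma \ref{lem:barrier}, put $d:=e^{-\lambda K\omega(x)}$. Let $(\mathsf z_k)_{k\in\mathbb Z}$ be a centered Gaussian sequence with covariance $e^{-x|j-k|}$. There exist a complex measure $\Phi$ on $J$ and a variable $U$ in the closed linear span of $\{\mathsf z_{-k}:k\ge0\}$ such that $q(t):=\Rea\int e^{-\zeta t}\Phi(d\zeta)$ satisfies
\begin{gather*}
 \|\Phi\|\le de^{(1-\eta)K},\qquad q(0)=0,\qquad\sum_{k\ge1}q(k)^2\le d^2e^{-2\eta K},\qquad EU^2\le d^2,\\
 \int_k^{k+1}\{e^{-xt}-q(t)\}\,dt=E[U\mathsf z_{-k}]\qquad(k\ge0).
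\end{gather*}
\end{lemma}

\begin{proof}
Map $(a,\beta)$ to $(\sum a_\nu\mathsf z_{-\nu},(\beta_\nu)_{\nu\ge1},R|_J)$ in the product of the Gaussian span, $\ell^2$ and $C(J;\mathbb C)$. Give this real vector space the maximum norm appearing in Lemma \ref{lem:barrier}. On the image, the functional $\chi(x)A(x)$ has norm at most $d$. The Hahn--Banach and Riesz theorems give
\[
 \chi(x)A(x)=\sum_{\nu\ge0}a_\nu E[U\mathsf z_{-\nu}]+\sum_{\nu\ge1}\beta_\nu u_\nu+\Rea\int R\,d\Phi,
\]
with the stated bounds on $U$ and $\Phi$, and with $\|u\|_{\ell^2}\le de^{-\eta K}$. Comparing the coefficients of $\beta_\nu$ gives $q(0)=0$ and $q(\nu)=u_\nu$ for $\nu\ge1$. Comparing the coefficients of $a_\nu$ gives the last identity.
\end{proof}

\subsection{Convergence of the estimating function}

We return to the weights \eqref{eq:weights}. With $k$ running from $0$ to $n-\ell-1$, put
\begin{gather*}
 S_n:=\frac1T\sum_kZ_{t_k}\sum_\nu a_\nu\Delta_{k+\nu}M,\qquad Q_n:=\frac1n\sum_k\xi_k,\\
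 \xi_k:=Z_{t_k}\sum_\nu\Big(a_\nu\int_\nu^{\nu+1}b_{t_k+sh}\,ds-\beta_\nu b_{t_{k+\nu}}\Big).
\end{gather*}
When $\Gamma_n$ is invertible, $\Gamma_n(\hat\theta_n-\theta)=S_n+Q_n$.

\begin{proposition}\label{prop:conv}
Let $h$ be bounded and $T\to\infty$. The following statements hold uniformly over the models concerned.
\begin{enumerate}[label={\rm(\roman*)}]
\item Under {\rm(A1)--(A3)},
\[
 E|S_n|^2+E|Q_n|^2+E\|\Gamma_n-E\Gamma_n\|_F^2\le C(1+h\log T)/T.
\]
\item Under {\rm(A1)--(A4)}, if $h\log T$ is bounded, then $TE|Q_n|^2\to0$ and $TE(e\cdot S_n)^2\le1+o(1)$ uniformly in unit vectors $e$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Lemma \ref{lem:weights}(iii), the sum $\sum(|a_\nu|+|\beta_\nu|)$ is bounded. Write $S_n=T^{-1}\sum_jw_j\Delta_jM$, where $w_j$ is the sum of $a_\nu Z_{t_{j-\nu}}$ over those $\nu$ with $0\le j-\nu<n-\ell$. The weight $w_j$ is known at time $t_j$, so (A1) gives
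\begin{equation}\label{eq:mart}
 TE(e\cdot S_n)^2\le\frac1n\sum_{j<n}E(e\cdot w_j)^2\le C.
\end{equation}
Apply Lemma \ref{lem:weights}(i) to the components of $s\mapsto E[Z_0b_{sh}]$. It gives $|E\xi_0|\le C\epsilon_K$. This is $o(T^{-1/2})$, because $(1-\eta)(1+2\eta)>1$.

The sequence $(\xi_k)$ is stationary, and $\xi_k$ depends only on $(Z,V)$ over $[t_k,t_{k+\ell+1}]$. Davydov's inequality \cite{Dou} bounds the covariance of two real variables by $8\alpha^{1/3}$ times the product of their $L^3$ norms. Hence
\begin{equation}\label{eq:var}
 E|Q_n-EQ_n|^2\le\frac Cn\Big(\ell+\sum_{j\ge1}\alpha(jh)^{1/3}\Big)\|\xi_0\|_{L^3}^2\le C\,\frac{1+\ell h}T\,\|\xi_0\|_{L^3}^2.
\end{equation}
The norm $\|\xi_0\|_{L^3}$ is bounded by (A2) and H\"older's inequality. The same estimate applies to $\Gamma_n$.

(ii) By (A4), $E|Z_t-Z_0|^2\le2p\gamma t$. Interpolating with the eighth moments shows that $Z$ and $b$ are continuous in $L^6$, uniformly over $\mathcal P$. Both families of weights have sum $1+o(1)$. Their absolute mass outside $|\nu-\mu|\le r\sqrt K$ is at most $C/r$, and $h\sqrt K\to0$.

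Both weighted sums in $\xi_0$ therefore equal $b_{\mu h}+o(1)$ in $L^6$. Thus $\|\xi_0\|_{L^3}\to0$, and \eqref{eq:var} proves the first claim. Similarly, $w_j=Z_{t_j-\mu h}+o(1)$ in $L^2$ for all but $O(K)=o(n)$ indices $j$. The second claim now follows from \eqref{eq:mart}.
\end{proof}

\section{Main result}

For an estimator $\tilde\theta$, a scale $r$ and a truncation level $\Lambda>0$, define the maximal risk for the first coordinate by
\[
 \mathcal R_n(\tilde\theta,r,\Lambda):=\sup_{\mathcal P}E\min\{r^{-2}(\tilde\theta_1-\theta_1)^2,\Lambda\}.
\]
Infima over $\tilde\theta$ are taken over all measurable functions of the data.

\begin{theorem}[Minimax risk]\label{thm:main}
Let $h=h_n\le h_0$, where $\gamma h_0\tan\phi<2\pi$, and let $T\to\infty$. Put
\[
 r_n(\lambda):=T^{-\{1-\lambda\omega(\gamma h)\}/2}.
\]
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\lambda>1$ and $\eta$ is sufficiently small, then for every $\Lambda$,
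\[
 \limsup_n\mathcal R_n(\hat\theta_n,r_n(\lambda),\Lambda)\le1.
\]
\item If $0<\lambda<1$, then for every $\Lambda$,
\[
 \liminf_n\inf_{\tilde\theta}\mathcal R_n(\tilde\theta,r_n(\lambda),\Lambda)\ge E\min(\mathsf N^2,\Lambda),
\]
where $\mathsf N$ is standard normal.
\end{enumerate}
\end{theorem}

\begin{theorem}[Fixed step]\label{thm:fixed}
Let $h>0$ be fixed.
\begin{enumerate}[label={\rm(\roman*)}]
\item Suppose that $\gamma h\tan\phi<2\pi$, and put $\kappa:=\frac12\{1-\omega(\gamma h)\}$. For every $\delta>0$ and all sufficiently small $\eta$,
\begin{gather*}
 \sup_{\mathcal P}P(|\hat\theta_n-\theta|>T^{-\kappa+\delta})\to0,\\
 \liminf_n\inf_{\tilde\theta}\sup_{\mathcal P}P(|\tilde\theta-\theta|>T^{-\kappa-\delta})>0.
\end{gather*}
\item Suppose that $\gamma h\tan\phi\ge2\pi$. Then $\mathcal P$ contains two models with different $\theta$ under which the data have the same law for every $n$.
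\end{enumerate}
Both statements remain true if {\rm(A4)} is replaced by either of the following conditions.
\begin{enumerate}[label={\rm(A4\alph*)},leftmargin=3.5em]
\item $E[Z_0Z_t^\top]=\int_{[0,\infty)}e^{-\zeta t}F(d\zeta)$, where $F$ is positive semidefinite and $F([0,\gamma])\succeq C_0^{-1}I_p$.
\item $p=1$, and $|E[Z_0Z_t]-c_*e^{-\gamma t}|\le C_0e^{-\gamma't}$ for all $t\ge0$, where $|c_*|\ge C_0^{-1}$ and $\gamma'>\gamma$ is a given number.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact loss at a vanishing step]\label{thm:small}
Suppose that $T\to\infty$ and $h\log T\to\tau\in[0,\infty)$. As $\Lambda\to\infty$, both the lower and the upper limit in $n$ of $\inf_{\tilde\theta}\mathcal R_n(\tilde\theta,T^{-1/2},\Lambda)$ converge to
\[
 \exp\Big\{\frac{\gamma\tau}{2\pi^2}\,\mathrm B\Big(\frac12-\frac\phi\pi,\frac12\Big)\Big\}.
\]
For $\phi=0$ this equals $e^{\gamma\tau/(2\pi)}$.
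\end{theorem}

\begin{remark}
The threshold in Theorem \ref{thm:fixed} lets the frequency $\gamma\tan\phi$ rise to $2\pi/h$, which is twice the Nyquist frequency.

The lower bounds concern the class $\mathcal P$. They use Gaussian models in which $V$ responds to $Z$ through many hidden modes. We do not claim them for smaller classes, such as $V=0$, exactly reversible systems, or completely specified models. We also do not determine the factor $T^{o(1)}$ at a fixed step.
\end{remark}

The lower bounds rest on the next proposition.

\begin{proposition}\label{prop:lan}
In the setting of Theorem \ref{thm:main}, let $0<\lambda<1$ and suppose that $h\log T$ is bounded away from zero. For each $s\in\mathbb R$ and all large $n$, the class $\mathcal P$ contains a model $P_{n,s}$ with $\theta_1=sr_n(\lambda)$ and $E[Z_0Z_t^\top]=e^{-\gamma t}I_p$, such that the following holds. Every subsequence has a further subsequence along which the laws of the data are locally asymptotically normal in $s$, with information $\iota\le1$.
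\end{proposition}

\begin{proof}
It suffices to treat $p=1$, since we may add independent Ornstein--Uhlenbeck regressors with zero coefficients. In this proof $K=\frac12\log T$, $x=\gamma h$, and $\eta$ is the number given by Lemma \ref{lem:barrier} for $x_0=\gamma h_0$. Note that $1/h=O(K)$.

Take $\Phi$, $q$, $U$ and $d$ from Lemma \ref{lem:dual}. Then $r_n(\lambda)=1/(d\sqrt T)$, and this is at most $T^{-(1-\lambda)/2}$. Put $v_k:=E[U\mathsf z_{-k}]$ for $k\in\mathbb Z$. We have $|v_0|\le d$. The Markov property gives $v_{-k}=v_0e^{-kx}$ for $k\ge0$.

Let $P_{n,s}$ be the model of Lemma \ref{lem:gauss} with
\[
 \theta=sr_n(\lambda),\qquad\varrho=\theta v_0e^{-x}/\chi(x).
\]
That lemma applies for large $n$. Indeed $|\theta|\|\Phi\|\le|s|T^{-\eta/2}$ and $|\varrho|\le C|s|T^{-1/2}$, so the number $\epsilon$ defined there tends to zero.

Let $\Sigma_s$ be the covariance matrix of the data $((Z_{t_i})_i,(V_{t_j})_j,(\Delta_jY)_j)$, and put
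\[
 B_s:=\Sigma_0^{-1/2}(\Sigma_s-\Sigma_0)\Sigma_0^{-1/2}.
\]
Lemma \ref{lem:gauss} gives $\|B_s\|_{op}\to0$. By \eqref{eq:cov} and Lemma \ref{lem:dual}, only three kinds of entries of $\Sigma_s-\Sigma_0$ can be nonzero:
\begin{align*}
 E[Z_{t_i}\Delta_jY]&=\theta h\,v_{j-i}&&\text{for all }i,j,\\
 E[Z_{t_i}V_{t_j}]&=-\theta q(j-i)&&\text{for }j>i,\\
 (\Sigma_s-\Sigma_0)(\Delta_iY,\Delta_jY)&=\theta\varrho\int_{t_i}^{t_{i+1}}\!\!\int_{t_j}^{t_{j+1}}e^{-\gamma|t-u|}\,dt\,du&&\text{for all }i,j.
\end{align*}
The value of $\varrho$ was chosen to make the first formula valid for $j<i$ as well.

At $s=0$, the processes $Z$, $V$ and $M$ are independent, $M$ is a Brownian motion, and $Y=\int V\,dt+M$. The covariance matrices of $(Z_{t_i})$ and of $(V_{t_j})$ are at least $\tanh(x/2)I$. The covariance matrix of $(\int_{t_j}^{t_{j+1}}V\,dt)_j$ is at most $ChI$, and that of $(\Delta_jM)$ is $hI$. It follows that $\Sigma_0\succeq chI$. The second and third kinds of entries therefore contribute to $\|B_s\|_F$ at most
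\[
 Ch^{-1}|\theta|\sqrt n\,de^{-\eta K}+C|\theta\varrho|\sqrt n\le C|s|h^{-3/2}e^{-\eta K}+Cs^2h^{-1/2}r_n(\lambda)\to0.
\]

The first kind contributes $sB$, where $B$ does not depend on $s$. Let $\Sigma_Z$ be the covariance matrix of $(Z_{t_i})$. The vector $c_j=(v_{j-i})_{0\le i\le n}$ is the covariance of a shift of $U$ with $(\mathsf z_0,\dots,\mathsf z_n)$. Hence $c_j^\top\Sigma_Z^{-1}c_j\le EU^2\le d^2$. The block of $\Sigma_0^{-1}$ belonging to $(\Delta_jY)$ is the inverse of a conditional covariance matrix that is at least $hI$. Therefore
\[
 \tfrac12\|B\|_F^2\le h^{-1}\,r_n(\lambda)^2h^2\sum_{j<n}c_j^\top\Sigma_Z^{-1}c_j\le Tr_n(\lambda)^2d^2=1.
\]
Pass to a subsequence along which $\frac12\|B\|_F^2\to\iota$, and apply Lemma \ref{lem:lr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By passing to subsequences we may assume that $h\log T\to\tau\in[0,\infty]$. Put $x=\gamma h$. By concavity, $\omega(x)$ is comparable to $h$.

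(i) Choose $\lambda'$ with $1<\lambda'<\min\{\lambda,1/\omega(\gamma h_0)\}$. Since $\chi(x)\ge e^{-x/2}$, for sufficiently small $\eta$ and large $T$ we have
\begin{equation}\label{eq:signal}
 G(x)\ge T^{-\lambda'\omega(x)/2}\ge T^{-1/2+c}.
\end{equation}
Put $\bar\Gamma:=\int G(h\zeta)F(d\zeta)$. The function $G$ is convex and decreasing, so Jensen's inequality and (A4) give $\bar\Gamma\succeq G(x)I_p$. By Lemma \ref{lem:weights}(ii),
\[
 E\Gamma_n=\bar\Gamma+O(\epsilon_K+\ell/n).
\]
Proposition \ref{prop:conv}(i) and \eqref{eq:signal} now yield $\bar\Gamma^{-1}\Gamma_n\to I_p$ in probability. Hence, uniformly over $\mathcal P$,
\begin{equation}\label{eq:expansion}
 \hat\theta_n-\theta=(I_p+o_P(1))\,\bar\Gamma^{-1}(S_n+Q_n).
\end{equation}

If $\tau=\infty$, then
\[
 r_n(\lambda)^{-1}|\hat\theta_n-\theta|=O_P\big((1+h\log T)^{1/2}\,T^{-(\lambda-\lambda')\omega(x)/2}\big)=o_P(1).
\]
If $\tau<\infty$, Proposition \ref{prop:conv}(ii) bounds the second moment of each coordinate of $\bar\Gamma^{-1}(S_n+Q_n)$ by
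\[
 \frac{1+o(1)}{TG(x)^2}\le(1+o(1))\,r_n(\lambda)^2.
\]
In both cases the claim follows, because the loss is bounded and continuous.

(ii) We use the local asymptotic minimax theorem \cite[Theorem 3.11.5]{VW}. For a locally asymptotically normal family with information $\iota>0$, it bounds the asymptotic maximal risk of any estimator of $s$ from below by $E\min(\mathsf N^2/\iota,\Lambda)$. If $\iota=0$, the laws merge in total variation and the bound is $\Lambda$.

For $\tau>0$, apply this theorem to the family of Proposition \ref{prop:lan}. For $\tau=0$ we have $r_n(\lambda)\sim T^{-1/2}$. In that case take $V=0$, let $Z$ have independent Ornstein--Uhlenbeck coordinates with covariance $e^{-\gamma|t|}$, and let $M$ be an independent Brownian motion. By Girsanov's formula and the ergodic theorem, even the continuous record is locally asymptotically normal with information one.
\end{proof}

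\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Under (A4), part (i) follows from \eqref{eq:expansion} and Theorem \ref{thm:main}(ii), with $\lambda$ close to one.

For (ii), let $x=\gamma h$ and
\[
 q(t)=\Big(1+\frac{x^2}{4\pi^2}\Big)e^{-xt}(1-\cos2\pi t).
\]
Its exponents $x$ and $x\pm2\pi i$ satisfy $|\arg\zeta|\le\phi$. Direct calculation gives $q(k)=0$ and $\int_k^{k+1}q=\int_k^{k+1}e^{-xt}dt$ for all integers $k\ge0$. Apply Lemma \ref{lem:gauss} with $\varrho=0$ and small $\theta$. By \eqref{eq:cov}, the covariance of the data does not depend on $\theta$. For $p>1$, add independent regressors as before.

All the models used for the lower bounds satisfy (A4a), and for $p=1$ they satisfy (A4b). It remains to check the upper bound under these conditions. Under (A4a) we have $\bar\Gamma\succeq C_0^{-1}G(x)I_p$, and the proof of \eqref{eq:expansion} is unchanged. Under (A4b), choose $x'$ with $x<x'<\min(\gamma'h,2\pi\cot\phi)$. Lemma \ref{lem:weights}(iv) gives
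\[
 \sum|\beta_\nu|e^{-\nu\gamma'h}\le C(G(x')+\epsilon_K)=o(G(x)).
\]
Thus $E\Gamma_n=(c_*+o(1))G(x)$, and \eqref{eq:expansion} holds with $\bar\Gamma=c_*G(x)$. In both cases Proposition \ref{prop:conv}(i) and \eqref{eq:signal} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
We have $Tr_n(\lambda)^2\to e^{\lambda\gamma\tau\omega'(0)}$, and \eqref{eq:omega} gives $\omega'(0)=\mathrm B(\frac12-\frac\phi\pi,\frac12)/(2\pi^2)$. In Theorem \ref{thm:main}, let $\Lambda\to\infty$ and then $\lambda\to1$.
\end{proof}

\section{Examples and numerical values}\label{sec:ex}

Let $X$ be a stationary Markov process with invariant law $\pi$ and generator $\mathcal L$, and let $Z$ and $V$ be functions of $X$. Suppose that $X$ satisfies the sector condition
\[
 |\Ima\langle f,\mathcal Lf\rangle_\pi|\le\tan\phi\,|\Rea\langle f,\mathcal Lf\rangle_\pi|
\]
on the domain of $\mathcal L$. Its semigroup then extends to a holomorphic family of contractions of $L^2(\pi)$ indexed by $\mathcal S$ \cite[Theorem IX.1.24]{Ka}. So (A3) holds, without any smoothness of $b_0$ or $b_1$.

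If $X$ is reversible, we may take $\phi=0$. If moreover $E[Z_0Z_0^\top]$ is invertible, the spectral theorem gives (A4a) for some $\gamma$ and $C_0$. For every such system satisfying (A1) and (A2), in any dimension and with any hidden coordinates, the estimator \eqref{eq:est} with small $\eta$ converges at a polynomial rate at every step size. Condition (A4b) covers non-reversible systems in which one real mode dominates the autocovariance of a scalar regressor.

The table lists the exponent $\kappa=\frac2\pi\arctan e^{-\gamma h/4}$ for $\phi=0$. The entries are values of this formula, not simulation results.
\begin{center}
\begin{tabular}{c|cccccc}
\hline
$\gamma h$&0.1&0.5&1&2&4&8\\
\hline
$\kappa$&0.492&0.460&0.421&0.347&0.224&0.086\\
\hline
\end{tabular}
\end{center}
With one observation per relaxation time, the rate is still about $T^{-0.42}$.

The lagged instrument in \eqref{eq:est} is essential when the noise is not small. For the stationary process $dX=-\theta X\,dt+dW$, the moment $E[(X_{t_k}-X_{t_{k-1}})X_{t_{k-\nu}}]$ is asymptotic as $h\to0$ to $\theta hEX_0^2$ for $\nu=0$, and to $-\theta hEX_0^2$ for $\nu\ge1$. As $T\to\infty$ and then $h\to0$, the Adams--Moulton least squares estimator of fixed order therefore tends to $(1-2\beta_*)\theta$, where $\beta_*$ is the weight of its newest point.

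\appendix
\section{Appendix}

We write $\dot Y$ and $\dot M$ for derivatives in the sense of distributions.

\begin{lemma}\label{lem:gauss}
Let $p=1$ and $h\le h_0$, and let $J$ be a compact subset of $\{\Rea\zeta>0,\ |\arg\zeta|\le\phi\}$. Let $q(t)=\Rea\int_Je^{-\zeta t}\Phi(d\zeta)$, and suppose that $q(0)=0$. Let $\theta$ and $\varrho$ be real numbers for which
\[
 \epsilon:=h^{-1}\{|\theta|(1+\|\Phi\|)+|\varrho|\}
\]
is sufficiently small in terms of $J$, $h_0$ and $\gamma$. Then $\mathcal P$ contains a centered Gaussian model with parameter $\theta$ and $Y_0=0$, in which $M$ is a Brownian motion, $Z$ and $V$ each have covariance $e^{-\gamma|t|}$, and for $t>0$
\begin{equation}\label{eq:cov}
\begin{aligned}
 E[Z_0V_t]&=-\theta q(t/h),&E[V_0Z_t]&=0,\\
 E[Z_0\dot Y_t]&=\theta\{e^{-\gamma t}-q(t/h)\},&E[\dot Y_0Z_t]&=\varrho e^{-\gamma t},\\
 E[V_0\dot Y_t]&=E[\dot Y_0V_t]=e^{-\gamma t},&E[\dot Y_0\dot Y_t]&=(1+\theta\varrho)e^{-\gamma t}.
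\end{aligned}
\end{equation}
The covariance of $\dot Y$ also has a unit atom at $t=0$. The covariance form of $(Z,V,\dot Y)$ lies between $1-C\epsilon$ and $1+C\epsilon$ times its value for $\theta=\varrho=0$.
\end{lemma}

\begin{proof}
We prescribe the covariance of $(Z,V,\dot M)$. Let $\dot M$ be white noise, and let $(Z,V)$ have the covariances stated in the lemma. For $t>0$ put
\begin{gather*}
 E[Z_0\dot M_t]=E[V_0\dot M_t]=0,\\
 E[\dot M_0Z_t]=(\varrho-\theta)e^{-\gamma t},\qquad E[\dot M_0V_t]=\theta^2q(t/h).
\end{gather*}
Symmetrize $\Phi$ under complex conjugation, so that $q(t)=\int e^{-\zeta t}\Phi(d\zeta)$ and $\Phi(J)=0$. For real $y$,
\[
 \Big|\int_0^\infty q(t/h)e^{-iyt}dt\Big|=\Big|\int\frac{(1-\zeta/h)\,\Phi(d\zeta)}{(\zeta/h+iy)(1+iy)}\Big|\le\frac{C\|\Phi\|}{h(1+y^2)}.
\]
The prescribed spectral density matrix has diagonal $(\sigma,\sigma,1)$, where $\sigma(y)=2\gamma/(\gamma^2+y^2)$. After normalization by this diagonal, its off-diagonal entries are $O(\epsilon)$. It is therefore positive definite, and the Gaussian process exists.

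Future increments of $M$ are independent of the joint past, so (A1) holds. Define $Y$ by \eqref{eq:model}. Substituting $\dot Y=V+\theta Z+\dot M$ gives \eqref{eq:cov} and the comparison of covariance forms. Condition (A4) is immediate. Condition (A3) holds because $E[Z_0b_t]=\theta\{e^{-\gamma t}-q(t/h)\}$ and $|e^{-\zeta t}|\le1$ for $\zeta\in J$ and $t\in\mathcal S$.

It remains to check the mixing condition. For an Ornstein--Uhlenbeck process, the moving average representation and the Cauchy--Schwarz inequality give
\[
 \Big|\sum c_ie^{-zs_i}\Big|^2\le\frac{|z+\gamma|^2}{4\gamma\Rea z}\Var\Big(\sum c_iZ_{s_i}\Big)\qquad(s_i\ge0,\ \Rea z>0).
\]
Use this with $z=\zeta/h$, and integrate over $\Phi$. It shows that a linear functional of $Z$ before time $0$ and one of $V$ after time $t$ have correlation at most $C\epsilon e^{-ct/h}$. Hence the linear maximal correlation of $(Z,V)$ across a gap $t$ is at most
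\[
 (1+C\epsilon)\big(e^{-\gamma t}+C\epsilon e^{-ct/h}\big).
\]
For Gaussian processes this quantity bounds $\alpha(t)$, by the Kolmogorov--Rozanov theorem \cite{Dou}. Thus $\int\alpha^{1/3}\le3/\gamma+1$ for small $\epsilon$, and (A2) holds.
\end{proof}

\begin{lemma}\label{lem:lr}
Let $B$ and $B_s$, $s\in\mathbb R$, be symmetric matrices depending on $n$. Suppose that $\|B_s\|_{op}\to0$ and $\|B_s-sB\|_F\to0$ for each $s$, and that $\frac12\|B\|_F^2\to\iota<\infty$. Then the family $N(0,I+B_s)$ is locally asymptotically normal at $s=0$ with information $\iota$.
\end{lemma}

\begin{proof}
Let $\mathsf g\sim N(0,I)$. Let $\lambda_i$ be the eigenvalues of $B_s$, and let $\mathsf g_i$ be the coordinates of $\mathsf g$ in an orthonormal eigenbasis. The log-likelihood ratio is
\[
 \frac12\sum_i\Big\{\frac{\lambda_i\mathsf g_i^2}{1+\lambda_i}-\log(1+\lambda_i)\Big\}
 =\frac12(\mathsf g^\top B_s\mathsf g-\tr B_s)-\frac14\|B_s\|_F^2+o_P(1).
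\]
This equals $\frac s2(\mathsf g^\top B\mathsf g-\tr B)-\frac12s^2\iota+o_P(1)$. Since $\|B\|_{op}\to0$, Lyapunov's theorem shows that $\frac12(\mathsf g^\top B\mathsf g-\tr B)$ converges in law to $N(0,\iota)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ai} L. Aizenberg, \textit{Carleman's Formulas in Complex Analysis}, Kluwer, 1993.
\bibitem{AG} C. Amorino and A. Gloter, Contrast function estimation for the drift parameter of ergodic jump diffusion process, \textit{Scand. J. Stat.} 47 (2020).
\bibitem{BG} H. J. Brown and Y. Grabovsky, On feasibility of extrapolation of completely monotone functions, \textit{SIAM J. Math. Anal.} 56 (2024).
\bibitem{DT} L. Demanet and A. Townsend, Stable extrapolation of analytic functions, \textit{Found. Comput. Math.} 19 (2019).
\bibitem{Do} D. L. Donoho, Statistical estimation and optimal recovery, \textit{Ann. Statist.} 22 (1994).
\bibitem{Dou} P. Doukhan, \textit{Mixing: Properties and Examples}, Springer, 1994.
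\bibitem{GHR} E. Gobet, M. Hoffmann and M. Rei\ss, Nonparametric estimation of scalar diffusions based on low frequency data, \textit{Ann. Statist.} 32 (2004).
\bibitem{HS} L. P. Hansen and T. J. Sargent, The dimensionality of the aliasing problem in models with rational spectral densities, \textit{Econometrica} 51 (1983).
\bibitem{Ka} T. Kato, \textit{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{KD} R. Keller and Q. Du, Discovery of dynamics using linear multistep methods, \textit{SIAM J. Numer. Anal.} 59 (2021).
\bibitem{Ke} M. Kessler, Estimation of an ergodic diffusion from discrete observations, \textit{Scand. J. Stat.} 24 (1997).
\bibitem{KS} M. Kobayashi and Y. Shimizu, Least squares estimators based on the Adams method for stochastic differential equations with small L\'evy noise, arXiv:2201.06787.
\bibitem{LSS} H. Long, Y. Shimizu and W. Sun, Least squares estimators for discretely observed stochastic processes driven by small L\'evy noises, \textit{J. Multivariate Anal.} 116 (2013).
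\bibitem{Ni} R. Nickl, Consistent inference for diffusions from low frequency measurements, \textit{Ann. Statist.} 52 (2024).
\bibitem{Ph} P. C. B. Phillips, The problem of identification in finite parameter continuous time models, \textit{J. Econometrics} 1 (1973).
\bibitem{RBD} H. Ruzayqat, D. M. Bortz and V. Duki\'c, WAIVES: Weak-form asymptotically-unbiased instrumental-variable estimation for SDEs, arXiv:2611.23951.
\bibitem{UYY} M. Uchida, S. Yano and N. Yoshida, Quasi-likelihood analysis for adaptive estimation of a degenerate diffusion process under relaxed balance conditions, arXiv:2612.41249.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \textit{Weak Convergence and Empirical Processes}, Springer, 1996.
\bibitem{WM} M. Wanner and I. Mezi\'c, On higher order drift and diffusion estimates for stochastic SINDy, arXiv:2306.17814.
\end{thebibliography}

\end{document}
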